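# A Quadratic Blessing of Massive Scale: Sharp Duality Gaps for Spatial Graphical Models with a Total Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the duality gap of spatial graphical model estimation under a total cardinality constraint. Fang, Liu and Wang proved that the gap per vertex decays like $1/d$ in the number $d$ of vertices. For Gaussian models with $n$ samples and bounded neighborhoods, we improve this to $1/(nd^2)$, with an exponential tail, whenever the budget $K$ exceeds the true sparsity $s$ by a fixed fraction of $d$. No eigenvalue, signal strength or mixing condition is needed. Under a minimal signal condition, the rate is $1/\{nd(K-s+1)\}$ for every $K\ge s$. Both rates are sharp, and both are reached by adding a bounded number of coefficients to the Lagrangian solution. Below the true sparsity, the rate $1/d$ cannot be improved in general.

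**Keywords:** graphical models, $\ell_0$-constraint, Lagrangian duality, Shapley–Folkman bound, multiple-choice knapsack

## 1 Introduction

We study how closely Lagrangian duality solves the estimation problem for a spatial graphical model. Each vertex $j\in[d]$ has a known set $\mathcal N_j\subset[d]\setminus\{j\}$ of nearby vertices, of size $d_j\le d_0$, which contains its neighbors in the graph. Proximity is symmetric, so $k\in\mathcal N_j$ if and only if $j\in\mathcal N_k$. Given losses $\mathcal L_j$ on sets $\mathcal C_j\subset\mathbb R^{d_j}$ and an integer budget $K$, the problem is

$$P(K)=\min_{\boldsymbol\beta_j\in\mathcal C_j}\Big\{\frac1d\sum_{j=1}^d\mathcal L_j(\boldsymbol\beta_j):\ \sum_{j=1}^d\|\boldsymbol\beta_j\|_0\le K\Big\}.\tag{1.1}$$

Its dual is

$$D(K)=\frac1d\max_{\lambda\ge0}\Big\{\sum_{j=1}^d\mathcal Q_j(\lambda)-\lambda K\Big\},\qquad \mathcal Q_j(\lambda)=\min_{\boldsymbol\beta_j\in\mathcal C_j}\{\mathcal L_j(\boldsymbol\beta_j)+\lambda\|\boldsymbol\beta_j\|_0\}.\tag{1.2}$$

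### 1.1 Motivation for a Sharper Bound

Fang, Liu and Wang (2019) solve (1.2) by their SPICA algorithm. Their main result, Theorem 4.1 in the 2015 preprint whose numbering we follow, gives a feasible Lagrangian minimizer whose objective is within

$$\frac{C_g}{d},\qquad C_g=\max_j\{\mathcal L_j(\mathbf 0)-\min\mathcal L_j\},\tag{1.3}$$

of $P(K)$. This bound charges the whole signal of the strongest vertex, so it does not tend to zero with the sample size. It is also the reason their statistical rate is optimal only when $n$ is small relative to $d$. We ask how large the gap is when the data come from the model.

### 1.2 Main Contributions

Our first contribution is the order of the gap in the Gaussian model. Let $s$ be the number of nonzero true regression coefficients. For fixed $d_0$, fixed $\delta>0$ and bounded variances, we prove the following bounds in probability.

| Budget | Further assumption | Gap per vertex | Result |
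|---|---|---|---|
| $K\ge s+\delta d$ | none | $\mathcal O(1/(nd^2))$ | Theorem 4.1 |
| $K\ge s$ | none | $\mathcal O(\log d/(nd))$ | Theorem 4.1 |
| $K\ge s$ | minimal signal strength | $\mathcal O(1/\{nd(K-s+1)\})$ | Theorem 4.2 |
| $K\ge\delta d$ | bounded condition number | $e^{\mathcal O(n)}/d^2$ | Theorem 4.3 |

The first row improves the rate in (1.3) by the factor $nd$. Each bound holds for an explicit feasible point, which also always satisfies (1.3).

Our second contribution is a pair of lower bounds. Theorem 4.4 shows that the first and third rates are attained. Theorem 4.5 shows that a gap of order $1/d$ can occur already at $K=s-1$, once $n\ge C\log d$.

The upper bounds rest on a resampling inequality for general random losses (Theorem 3.3). We also remove the duality gap term from the Gaussian prediction bound, and obtain a gap of order $1/(nd)$ for Ising models when $K\ge s+\delta d$.

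### 1.3 Relationship with Existing Literature

Bound (1.3) is of Shapley–Folkman type (Aubin and Ekeland, 1976). The refinements of Udell and Boyd (2016), Bi and Tang (2020) and Kerdreux et al. (2023) improve the nonconvexity constant and the dependence on the number of constraints. For one constraint, their worst-case order remains $1/d$. Dey and Xu (2026) obtain $o(1/d)$ for smooth losses with linear coupling constraints, allowing a separate sparsity constraint in each block. In (1.1) the coupling constraint is itself integer valued, and Theorem 4.5 shows that smooth losses alone do not give $o(1/d)$.

The closest results concern random integer programs. In our normalization, Lueker (1982) and Dyer and Frieze (1989) prove gaps of order $\log^2d/d^2$ for random knapsack problems. Borst et al. (2023) prove the same bound for further distributions, including small integer weights. We take from this literature the idea of filling unused budget with items of small reduced cost.

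Those results need independent columns with prescribed laws, and some of them allow several constraints. We have one constraint, but our losses share data, have different laws, and arise from best subset regressions with arbitrary designs. Our bound has no logarithmic factor and gains the factor $1/n$.

The greedy description of the dual in Section 2 is classical (Kellerer et al., 2004, Chapter 11). Starting from the same greedy point, Pawlewicz (2026) solves multiple-choice knapsack problems with bounded weights exactly in linear time, so we claim no gain in running time. Conditioning outside a color class is the coding device of Besag (1974). The double counting in Theorem 3.3 is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

**Notations.** We write $[d]=\{1,\dots,d\}$. The data matrix is $\mathbb X\in\mathbb R^{n\times d}$, with columns $\mathbb X_j$ and submatrices $\mathbb X_{\mathcal N_j}$. Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants depending only on $d_0$, and $c,C$ may change between lines. Throughout, $d\ge2$.

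**Paper Organization.** Section 2 describes the dual through the slopes of a knapsack problem. Section 3 gives the algorithm and the bounds for general losses. Section 4 contains the results for graphical models, and Section 5 concludes. Technical proofs are in the appendix.

## 2 The Knapsack Structure of the Dual Problem

We assume $0\le K<\sum_jd_j$, since for larger $K$ the constraint is vacuous and the gap is zero. We also assume that $\mathbf 0\in\mathcal C_j$ and that the minima

$$f_j(k)=\min\{\mathcal L_j(\boldsymbol\beta):\boldsymbol\beta\in\mathcal C_j,\ \|\boldsymbol\beta\|_0\le k\},\qquad k=0,\dots,d_j,$$

are attained. Then (1.1) minimizes $d^{-1}\sum_jf_j(k_j)$ subject to $\sum_jk_j\le K$, and $\mathcal Q_j(\lambda)=\min_k\{f_j(k)+\lambda k\}$.

Let $\check f_j$ be the greatest convex minorant of $f_j$. The *slopes* of vertex $j$ are the $d_j$ nonnegative numbers $\check f_j(k-1)-\check f_j(k)$, counted with multiplicity. Let $k_j^-(\lambda)$ count those greater than $\lambda$, and let $k_j^+(\lambda)$ count those at least $\lambda$. These two integers are the smallest and largest minimizers of $f_j(k)+\lambda k$.

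Pool the slopes of all vertices, and let $\widehat\lambda$ be the $(K+1)$-th largest. Then

$$\sum_jk_j^-(\widehat\lambda)\le K<\sum_jk_j^+(\widehat\lambda).\tag{2.1}$$

The concave function maximized in (1.2) has one-sided derivatives $\sum_jk_j^\pm(\lambda)-K$, so $\widehat\lambda$ is a maximizer. Define the reduced costs $\rho_j(k)=f_j(k)+\widehat\lambda k-\mathcal Q_j(\widehat\lambda)\ge0$. For every choice of cardinalities,

$$\sum_jf_j(k_j)-dD(K)=\sum_j\rho_j(k_j)+\widehat\lambda\Big(K-\sum_jk_j\Big).\tag{2.2}$$

## 3 The Completed SPICA Algorithm

In this section, we add one step to the Lagrangian method and bound its error for general losses.

### 3.1 The Algorithm

Steps 1 and 2 below produce a feasible Lagrangian minimizer, as SPICA does. Step 3 spends the remaining budget.

**Algorithm 1** (Completed SPICA)

1. Compute $\widehat\lambda$, and set $k_j=k_j^-(\widehat\lambda)$ for all $j$.
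2. For $j=1,2,\dots$, replace $k_j$ by $k_j^+(\widehat\lambda)$. Stop just before the first replacement that would exceed the budget. Put $r=K-\sum_jk_j$.
3. Among vertices with $k_j<d_j$, take the $r$ with the largest gains $f_j(k_j)-f_j(k_j+1)$, or all of them if there are fewer. Increase each of these $k_j$ by one.
4. Return minimizers $\widehat{\boldsymbol\beta}_j$ attaining $f_j(k_j)$.

The output is feasible. We measure its error by

$$\Delta=\frac1d\sum_j\mathcal L_j(\widehat{\boldsymbol\beta}_j)-D(K).$$

By weak duality, $\Delta$ bounds both the duality gap $P(K)-D(K)$ and the suboptimality of the output.

### 3.2 The Role of Marginal Vertices

Step 3 is effective when several vertices are almost indifferent to receiving one more coefficient.

**Definition 3.1.** Vertex $j$ is *$(\lambda,\epsilon)$-marginal* if $f_j(k)+\lambda k$ has a unique minimizer $k$, and this minimizer satisfies $k<d_j$ and $f_j(k)-f_j(k+1)\ge\lambda-\epsilon$.

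**Proposition 3.2.** The following hold for arbitrary losses.

(i) We have $r<d_0$ and $\Delta\le r\widehat\lambda/d\le C_g/d$.

(ii) If $\widehat\lambda\le\epsilon$, or if at least $d_0$ vertices are $(\widehat\lambda,\epsilon)$-marginal, then $\Delta\le d_0\epsilon/d$.

(iii) Let $0\le s_j\le d_j$ be integers with $s=\sum_js_j\le K$. At least $(K-s+1)/d_0$ vertices have $k_j^+(\widehat\lambda)>s_j$, and each of them satisfies $\widehat\lambda\le f_j(s_j)-f_j(d_j)$.

*Proof.* Write $k_j^\pm=k_j^\pm(\widehat\lambda)$. By (2.1), Step 2 stops at some vertex $j$. There $r<k_j^+-k_j^-\le d_0$, and

$$r\widehat\lambda\le(k_j^+-k_j^-)\widehat\lambda=f_j(k_j^-)-f_j(k_j^+)\le C_g.$$

After Step 2, the right side of (2.2) equals $r\widehat\lambda$. Step 3 subtracts nonnegative gains, which proves (i) and the first case of (ii). In the second case, each of the $r$ selected gains is at least $\widehat\lambda-\epsilon$, so $d\Delta\le r\epsilon$.

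For (iii), we have $\sum_j(k_j^+-s_j)\ge K-s+1$, and each term is at most $d_0$. If $k_j^+>s_j$, the optimality of $k_j^+$ gives $\widehat\lambda\le f_j(s_j)-f_j(k_j^+)\le f_j(s_j)-f_j(d_j)$. □

To use (ii), we must count marginal vertices at a multiplier that depends on all the data. A union bound over multipliers would cost a logarithm of $d$. The next theorem avoids this loss.

**Theorem 3.3.** Let $J\subset[d]$, and let $\mathcal G_j\ni j$, $j\in J$, be disjoint sets of at most $b$ vertices each. Let $\xi_j$, $j\in J$, be independent random elements. Suppose that the functions $f_i$ for $i\in\mathcal G_j$ depend measurably on $\xi_j$ alone, and that the functions $f_i$ outside these sets are nonrandom. Put

$$\mu(\lambda,\epsilon)=\sum_{j\in J}\mathbb P\{j\text{ is }(\lambda,\epsilon)\text{-marginal}\}.$$

There is $C=C(b,d_0)$ such that, for all $\epsilon>0$ and $t\ge1$,

$$\mathbb P\{\Delta>d_0\epsilon/d\ \text{ and }\ \mu(\widehat\lambda,\epsilon)\ge5t\}\le Ce^{-t}.$$

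*Proof.* Call this event $\mathcal E$, and put $q=\lceil t\rceil$ and $B=bd_0$. For a configuration $\xi$, let $\mathcal M(\xi,\lambda)$ be the set of $(\lambda,\epsilon)$-marginal vertices in $J$.

List the pooled slopes in decreasing order. Call a value *central* if it occurs at a position within $qB$ of $K+1$. Let $\mathcal T(\xi)$ be the family of $q$-element sets $T$ for which some central value $\lambda$ satisfies

$$T\subset\mathcal M(\xi,\lambda)\quad\text{and}\quad|\mathcal M(\xi,\lambda)|\le q+d_0.$$

For every $\xi$,

$$|\mathcal T(\xi)|\le(2qB+1)\binom{q+d_0}{d_0}.\tag{3.1}$$

Let $\xi'$ be an independent copy of $\xi$. For $T\subset J$, let $\xi^T$ agree with $\xi'$ on $T$ and with $\xi$ elsewhere. Then $\xi^T$ has the law of $\xi$.

Fix $\xi\in\mathcal E$ and put $\lambda=\widehat\lambda(\xi)$. Choose a vertex that has $\lambda$ as a slope. Let $J'$ be $J$ with the index of that vertex's group removed, if it belongs to a group. Suppose that $T\subset J'$, $|T|=q$ and $T\subset\mathcal M(\xi',\lambda)$. We claim that $T\in\mathcal T(\xi^T)$.

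The chosen vertex is unchanged, so $\lambda$ is still a slope of $\xi^T$. At most $qB$ slopes have changed. By (2.1), at most $K+qB$ slopes now exceed $\lambda$, and at least $K+1-qB$ are at least $\lambda$. Hence $\lambda$ is central for $\xi^T$. Moreover, $\mathcal M(\xi^T,\lambda)=T\cup\mathcal M(\xi,\lambda)$, and $|\mathcal M(\xi,\lambda)|<d_0$ by Proposition 3.2(ii). This proves the claim.

Put $p_j=\mathbb P\{j\in\mathcal M(\xi',\lambda)\}$. Then $p_j\le1$ and $\sum_{j\in J'}p_j\ge5t-1\ge2q$. Summing over ordered tuples of distinct indices, one index at a time, gives

$$\sum_{T\subset J',\,|T|=q}\ \prod_{j\in T}p_j\ge\frac{2q(2q-1)\cdots(q+1)}{q!}=\binom{2q}q.$$

Taking the expectation over $\xi$, we obtain

$$\binom{2q}q\mathbb P(\mathcal E)\le\sum_{|T|=q}\mathbb P\{T\in\mathcal T(\xi^T)\}=\mathbb E|\mathcal T(\xi)|.$$

The theorem follows from (3.1), because $\binom{2q}q\ge4^q/(2q+1)$ and $4>e$. □

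For example, suppose that $\mu(\lambda,\epsilon)\ge\gamma d\epsilon$ whenever $0<\epsilon\le\lambda\le\Lambda$. Then $\Delta\le5d_0t/(\gamma d^2)$ outside an event of probability at most $Ce^{-t}+\mathbb P(\widehat\lambda>\Lambda)$.

## 4 Theoretical Justification for Graphical Models

In this section, we prove the main theorem, show that it is sharp, and derive its statistical consequences.

In the *Gaussian model*, the rows of $\mathbb X$ are $n\ge d_0$ independent samples of $\boldsymbol X\sim N(\mathbf 0,\boldsymbol\Sigma)$. We assume that $\boldsymbol\Sigma$ is positive definite, that $\Sigma_{jj}\le\sigma^2$, and that $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$ has $\Theta_{jk}=0$ for $k\notin\mathcal N_j\cup\{j\}$. The losses are

$$\mathcal L_j(\boldsymbol\beta)=n^{-1}\|\mathbb X_j-\mathbb X_{\mathcal N_j}\boldsymbol\beta\|_2^2,\qquad\mathcal C_j=\mathbb R^{d_j}.$$

Put $\sigma_j^2=1/\Theta_{jj}\le\sigma^2$ and $\boldsymbol\beta_j^*=-\sigma_j^2\boldsymbol\Theta_{\mathcal N_j,j}$. Let $\mathcal S_j$ be the support of $\boldsymbol\beta_j^*$, and put $s_j=|\mathcal S_j|$ and $s=\sum_js_j$.

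### 4.1 Quadratically Diminishing Duality Gap

**Theorem 4.1.** In the Gaussian model, let $K\ge s$, $m=K-s+1$ and $\delta=\min\{1,m/d\}$. There are constants $A,C\ge1$, depending only on $d_0$, such that for every $t\ge1$, with probability at least $1-Ce^{-t}$,

$$P(K)-D(K)\le\Delta\le\frac{C\sigma^2}{nd}\min\Big\{\frac{t}{\delta^Ad},\ \log\frac e\delta+\frac tm\Big\}.\tag{4.1}$$

In particular, $\mathbb E\Delta\le C\delta^{-A}\sigma^2/(nd^2)$.

*Proof.* Divide the data by $\sigma$ and multiply the losses by $n$. This multiplies the slopes and $\Delta$ by $n/\sigma^2$. In these *normalized units*, $\sigma_j\le1$ and each loss is a residual sum of squares.

Lemma A.1 partitions the vertices into at most $L=d_0^2+1$ classes. For each class $J$, Theorem 3.3 applies conditionally on the columns outside $J$. Let $\mu_J$ be the corresponding conditional version of $\mu$. Summing over the classes gives

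$$\mathbb P\Big\{\Delta>d_0\epsilon/d\ \text{ and }\ \max_J\mu_J(\widehat\lambda,\epsilon)\ge5t\Big\}\le Ce^{-t}.\tag{4.2}$$

The same lemma gives variables $\zeta_j\sim\chi^2_{d_j}$, independent within each class, with $f_j(s_j)-f_j(d_j)\le\sigma_j^2\zeta_j$. Put $h=m/(2d_0L)$. By Proposition 3.2(iii), some class contains at least $2h$ vertices with $s_j<d_j$ and $\widehat\lambda\le\sigma_j^2\zeta_j$.

For independent events whose probabilities sum to $\pi\le h/e$, we have

$$\mathbb P(\text{at least }h\text{ of them occur})\le\frac{\pi^{\lceil h\rceil}}{\lceil h\rceil!}\le\Big(\frac{e\pi}h\Big)^h.\tag{4.3}$$

Let $\mathcal B_x$ be the event that some class contains at least $h$ vertices with $\zeta_j>x$. We have $\mathbb P(\zeta_j>x)\le2^{d_0/2}e^{-x/4}$ and $d/h\le C/\delta$. Hence (4.3) gives, for a suitable $C_1\ge1$,

$$\mathbb P(\mathcal B_x)\le Le^{-hx/8}\quad\text{for all }x\ge x_0:=C_1\log(e/\delta).$$

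Take $x=\max\{x_0,8t/h\}$, so that $\mathbb P(\mathcal B_x)\le Le^{-t}$. Outside $\mathcal B_x$, some class $J$ contains more than $h$ vertices with

$$s_j<d_j\quad\text{and}\quad\widehat\lambda\le\sigma_j^2x.\tag{4.4}$$

In particular $\widehat\lambda\le x$, so $\Delta\le d_0x/d$. This is the second bound in (4.1). If $x=8t/h$, it also gives the first bound, because $h\ge c\delta d$.

Suppose now that $x=x_0$. A vertex with $s_j<d_j$ has a zero true coefficient. Lemma A.2 therefore applies to it after its response is divided by $\sigma_j$. For $0<\epsilon\le\lambda\le\sigma_j^2x$, its conditional probability of being $(\lambda,\epsilon)$-marginal is at least

$$\epsilon\sigma_j^{-2}e^{-C_2x}\ge\epsilon e^{-C_2x}.$$

Choose $\epsilon=5te^{C_2x_0}/h$. Outside $\mathcal B_x$, either $\widehat\lambda\le\epsilon$, or (4.4) gives $\mu_J(\widehat\lambda,\epsilon)\ge5t$. By Proposition 3.2(ii) and (4.2), $\Delta\le d_0\epsilon/d$ with probability at least $1-Ce^{-t}$. Finally, $\epsilon\le Ct/(\delta^Ad)$ with $A=1+C_1C_2$. Integrating the tail gives the bound on $\mathbb E\Delta$. □

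Taking $t=2\log d$ and a union bound, (4.1) holds simultaneously for all $K\ge s$ with probability at least $1-C/d$. It therefore also covers a budget in this range chosen from the data.

When the true coefficients are not too small, the exponent $A$ can be taken to be one. Put

$$\tau_{jk}^2=(\beta_{jk}^*)^2\,\mathrm{Var}(X_k\mid\boldsymbol X_{\mathcal N_j\setminus\{k\}}).$$

**Theorem 4.2.** There is a constant $C_0$ with the following property. Suppose that, in the Gaussian model,

$$\tau_{jk}^2\ge C_0\sigma^2\frac{\log d}n\quad\text{for all }j\text{ and all }k\in\mathcal S_j.\tag{4.5}$$

Then for every $K\ge s$ and $t\ge1$, with probability at least $1-Ce^{-t}-C/d$,

$$\Delta\le\frac{C\sigma^2t}{nd(K-s+1)}.$$

If $K=s$, then with probability at least $1-C/d$ we have $\Delta=0$ and $\mathrm{supp}(\widehat{\boldsymbol\beta}_j)=\mathcal S_j$ for every $j$.

*Proof.* See Appendix B.1. □

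Condition (4.5) follows from the eigenvalue and signal conditions in Corollary 4.4 of Fang et al., with a large enough constant. That corollary allows $d_0$ true coefficients to be missed.

For a fixed sample size, the quadratic rate does not require $K\ge s$.

**Theorem 4.3.** In the Gaussian model, suppose that the eigenvalues of $\boldsymbol\Sigma$ lie in $[\sigma^2/\kappa,\sigma^2]$. Let $K$ be arbitrary and put $\delta_0=\min\{1,(K+1)/d\}$. There is $C=C(d_0,\kappa)$ such that for every $t\ge1$, with probability at least $1-Ce^{-t}$,

$$\Delta\le\frac{e^{Cn}\sigma^2t}{\delta_0^C\,d^2}.$$

*Proof.* See Appendix B.2. □

### 4.2 Matching Lower Bounds

Both examples consist of $M$ independent triples of variables. The potential neighbors of a vertex are the other two vertices of its triple, so $d_0=2$. Any remaining vertices are independent standard normal variables with $\mathcal N_j=\emptyset$.

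**Theorem 4.4.** There are absolute constants $\eta\in(0,1)$ and $c,C,n_0>0$ such that the following holds. Let $M\le d/3$. In each triple, let $X_1\sim N(0,1)$ be independent of $(X_2,X_3)$, which have variance $\eta^2$ and correlation $1/2$. Thus $s=2M$. If $n\ge n_0$ and $1\le t\le cM$, then

$$\frac1M\sum_{s+M/20\le K<6M}\mathbb P\Big\{P(K)-D(K)\ge\frac{t}{ndM}\Big\}\ge e^{-Ct}.$$

*Proof.* See Appendix C.1. □

The sum has at most $4M$ terms. Hence some nonrandom budget, with $K-s$ of order $M$, has a gap this large with probability at least $e^{-Ct}/4$. Taking $M=\lfloor d/3\rfloor$ shows that both the rate $1/(nd^2)$ and the exponential tail in Theorem 4.1 are optimal. The model satisfies (4.5) when $n\ge C\log d$, so varying $M$ shows that the rate in Theorem 4.2 is optimal as well.

**Theorem 4.5.** Let $d=3M$, and let each triple have unit variances and pairwise correlations $-1/3$. Thus $s=2d$. There is an absolute constant $C$ such that, if $n\ge C\log d$, then with probability at least $1-1/d$,

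$$P(K)-D(K)\ge\frac1{20d}\quad\text{for every odd }K<s.$$

*Proof.* See Appendix C.2. □

Thus the order of (1.3) is correct below the true sparsity. Taking $n=\lceil C\log d\rceil$ and an odd $K$ near $d$ also shows that Theorem 4.3 needs a factor exponential in $n$.

### 4.3 Statistical Consequences

#### 4.3.1 Gaussian Graphical Model

Corollary 4.3 of Fang et al. bounds the prediction error by a multiple of $K\log d/(nd)+\log d/d$, where the second term comes from (1.3). The next bound has no such term, so it imposes no upper limit on $n$.

**Corollary 4.6.** In the Gaussian model, if $K\ge\max\{s,1\}$, then

$$\mathbb E\,\frac1{nd}\sum_{j=1}^d\|\mathbb X_{\mathcal N_j}(\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*)\|_2^2\le C\sigma^2\frac{K\log(edd_0/K)}{nd}.$$

*Proof.* See Appendix D. □

#### 4.3.2 Ising Graphical Model

Lemma A.2 needs continuous data, but Proposition 3.2 does not.

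**Corollary 4.7.** Consider $n$ independent samples from an Ising model whose interactions $\boldsymbol\beta_j^*$ are supported in $\mathcal N_j$. Let $\mathcal L_j$ be the average negative conditional log-likelihood of vertex $j$, on a compact set $\mathcal C_j$ containing $\mathbf 0$ and $\boldsymbol\beta_j^*$. If $K\ge s=\sum_j\|\boldsymbol\beta_j^*\|_0$, then

$$\mathbb E\Delta\le\frac{d_0^2\,2^{d_0+1}}{n(K-s+1)}.$$

*Proof.* See Appendix D. □

## 5 Conclusion

For Gaussian spatial graphical models with a surplus budget proportional to $d$, the worst-case order of the duality gap is $1/(nd^2)$. Adding fewer than $d_0$ coefficients to the Lagrangian solution reaches this accuracy. Below the true sparsity, the order $1/d$ can persist.

Three questions remain open. We have not optimized the dependence on $d_0$. Without a signal condition, we do not know the exact order when $0\le K-s=o(d)$. For Ising models, we gain a factor $1/n$ but do not prove a second factor $1/d$.

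# Appendix

Appendices A, B and C.1, and the proof of Corollary 4.6, use the normalized units from the proof of Theorem 4.1.

## A Lemmas for Proving Theorem 4.1

Almost surely, every $\mathbb X_{\mathcal N_j}$ has full column rank. For $S\subset\mathcal N_j$, let $\mathcal V_S$ be the span of the columns in $S$. Let $y_j$ be the projection of $\mathbb X_j$ onto $\mathcal V_{\mathcal N_j}$, and put

$$\theta_j=\mathbb X_{\mathcal N_j}\boldsymbol\beta_j^*,\qquad z_j=y_j-\theta_j,\qquad\zeta_j=\|z_j\|_2^2/\sigma_j^2.$$

By Pythagoras,

$$f_j(k)-f_j(d_j)=\min_{|S|=k}\mathrm{dist}(y_j,\mathcal V_S)^2.\tag{A.1}$$

**Lemma A.1.** We have $f_j(s_j)-f_j(d_j)\le\sigma_j^2\zeta_j$. Moreover, $[d]$ has a partition into at most $d_0^2+1$ classes $J$ with the following properties, conditionally on $\mathcal F_J=\sigma(\mathbb X_k:k\notin J)$.

(i) The hypotheses of Theorem 3.3 hold with $\xi_j=\mathbb X_j$ and $\mathcal G_j=\{j\}\cup\mathcal N_j$.

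(ii) The vectors $z_j/\sigma_j$, $j\in J$, are independent standard Gaussian vectors in the spaces $\mathcal V_{\mathcal N_j}$. In particular, the $\zeta_j$, $j\in J$, are independent $\chi^2_{d_j}$ variables, also unconditionally.

*Proof.* The first claim follows from (A.1) and $\theta_j\in\mathcal V_{\mathcal S_j}$.

In the proximity graph, each vertex has at most $d_0^2$ other vertices within distance two. Greedy coloring therefore gives at most $d_0^2+1$ classes, within each of which the sets $\mathcal G_j$ are disjoint. By symmetry of proximity, $\mathcal L_i$ involves $\mathbb X_j$ only if $i\in\mathcal G_j$.

The matrix $\boldsymbol\Theta_{J,J}$ is diagonal. Hence, given $\mathcal F_J$, the columns $\mathbb X_j$, $j\in J$, are independent with laws $N(\theta_j,\sigma_j^2\mathbf I_n)$. This proves (i) and (ii). □

The next bound is uniform over all designs, however badly conditioned. This is why Theorem 4.1 needs no eigenvalue assumption.

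**Lemma A.2.** Let $a_1,\dots,a_p$ be a basis of $\mathbb R^p$, where $1\le p\le d_0$. Put $\mathcal V_S=\mathrm{span}\{a_i:i\in S\}$ and $H_i=\mathcal V_{[p]\setminus\{i\}}$. Let $y\sim N(\theta,\mathbf I_p)$ and $f(k)=\min_{|S|=k}\mathrm{dist}(y,\mathcal V_S)^2$. Suppose that

$$x\ge1,\qquad\mathrm{dist}(\theta,H_1)\le\sqrt x,\qquad0<\epsilon\le\lambda\le x.$$

Then a vertex with this function $f$ is $(\lambda,\epsilon)$-marginal with probability at least $\epsilon e^{-C_2x}$.

*Proof.* Put $\varphi(y)=\min_i\mathrm{dist}(y,H_i)$, so that $f(p)=0$ and $f(p-1)=\varphi(y)^2$. Suppose that

$$\lambda-\epsilon\le\varphi(y)^2<\lambda\quad\text{and}\quad\mathrm{dist}(y,H_i\cap H_l)^2\ge px\ \text{ for all }i\ne l.\tag{A.2}$$

Then $f(k)\ge p\lambda$ for $k\le p-2$. Hence $f(k)+\lambda k$ is less than $p\lambda$ for $k=p-1$, and at least $p\lambda$ for every other $k$. So (A.2) implies marginality. We bound the volume of the set (A.2) by slicing it with parallel lines.

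There are a constant $c_0>0$ and a unit vector $v$ whose inner product with the unit normal of each $H_i$ is at least $c_0$ in absolute value. Indeed, for small $c_0$, a uniformly random unit vector violates each condition with probability less than $1/p$.

Let $p\ge2$. The projection of $(H_i\cap H_l)-\theta$ onto $v^\perp$ has dimension at most $p-2$, so it lies in an affine hyperplane of $v^\perp$. Take the ball of radius $R=C\sqrt x$ about the origin of $v^\perp$, and remove the slabs of half-width $\sqrt{px}$ around these $\binom p2$ hyperplanes. For large $C$, the remaining set $\mathcal W$ has at least half the volume of the ball, and so has volume at least $c$. For $w\in\mathcal W$, the whole line $\theta+w+\mathbb Rv$ satisfies the second condition in (A.2). If $p=1$, that condition is empty and we take $\mathcal W=\{0\}$.

Fix $w\in\mathcal W$, and put $\psi(u)=\varphi(\theta+w+uv)$. The line meets $H_1$ at some $u_0$ with $|u_0|\le(R+\sqrt x)/c_0$, and $\psi(u_0)=0$. The set $\{u:\psi(u)<\sqrt\lambda\}$ has length at most $2p\sqrt x/c_0$. Hence $\psi$ reaches $\sqrt\lambda$ in the interval $[u_0,u_0+3p\sqrt x/c_0]$. Since $\psi$ is 1-Lipschitz, the part of this interval where $\lambda-\epsilon\le\psi^2<\lambda$ has length at least

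$$\sqrt\lambda-\sqrt{\lambda-\epsilon}\ge\frac\epsilon{2\sqrt x}.$$

By Fubini's theorem, (A.2) holds on a set of volume at least $c\epsilon/\sqrt x$ that lies within distance $C\sqrt x$ of $\theta$. The Gaussian density there is at least $e^{-Cx}$. Since $x\ge1$, the lemma follows. □

## B Proofs in Section 4.1

### B.1 Proof of Theorem 4.2

Keep $m$, $h$, $L$ and $\mu_J$ from the proof of Theorem 4.1, and put $\omega=8\log d$.

**Step 1: true coefficients are retained.** Call vertex $j$ *separated* if

$$\mathrm{dist}(\theta_j,\mathcal V_{\mathcal N_j\setminus\{k\}})>(\sqrt{d_0}+\sqrt2)\sqrt\omega\quad\text{for all }k\in\mathcal S_j.$$

For $j\in J$, this property is $\mathcal F_J$-measurable. Let $\Omega$ be the event that every vertex is separated and has $\zeta_j\le\omega$.

The square of the distance above has the law of $\tau_{jk}^2\chi^2_{n-d_j+1}$. Since $\tau_{jk}^2\le\Sigma_{jj}\le1$, condition (4.5) forces $n\ge C_0\log d$ whenever $s\ge1$. For large $C_0$, the chi-square variable is then at least $n/4$ with probability at least $1-d^{-2}$, and in that case the displayed inequality holds. Also $\mathbb P(\zeta_j>\omega)\le2^{d_0/2}d^{-2}$. Thus $\mathbb P(\Omega)\ge1-C/d$. On $\Omega$, Proposition 3.2(iii) gives $\widehat\lambda\le\omega$.

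Suppose that $j$ is separated, $\|z_j\|_2^2\le2\omega$ and $\lambda\le\omega$. Any $S\not\supset\mathcal S_j$ then has $\mathrm{dist}(y_j,\mathcal V_S)^2>d_0\omega\ge\lambda d_j$. Comparing with $S=\mathcal N_j$, we find that

$$\text{every minimizer of }\ \mathrm{dist}(y_j,\mathcal V_S)^2+\lambda|S|\ \text{ contains }\mathcal S_j.\tag{B.1}$$

On $\Omega$, Step 2 of Algorithm 1 therefore ends with $k_j\ge s_j$ for all $j$. If $K=s$, this forces $k_j=s_j$ and $r=0$. Then $\Delta=0$, and the supports are exact by (B.1).

**Step 2: an upper bound on the multiplier.** Consider a vertex with $s_j<d_j$. For nonempty $T\subset\mathcal N_j\setminus\mathcal S_j$, let $\Pi_T$ be the projection onto $\mathcal V_{\mathcal S_j\cup T}\cap\mathcal V_{\mathcal S_j}^\perp$. Adding $T$ to $\mathcal S_j$ reduces the loss by $\|\Pi_Tz_j\|_2^2$. Put

$$Y_j=\max_T\frac{\|\Pi_Tz_j\|_2^2}{|T|},\qquad\pi_j(\lambda)=\mathbb P(\sigma_j^2\chi_1^2\ge\lambda),\qquad\pi(\lambda)=\sum_{j:\,s_j<d_j}\pi_j(\lambda).$$

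For $2\le l\le d_0$, the ratio $\mathbb P(\chi_l^2\ge lu)/\mathbb P(\chi_1^2\ge u)$ is continuous on $[0,\infty)$ and tends to zero at infinity. Hence $\mathbb P(Y_j\ge\lambda\mid\mathcal F_J)\le C_3\pi_j(\lambda)$ for $j\in J$, with $C_3\ge1$.

The function $\pi$ decreases continuously from $\pi(0)\ge2h$ to zero. Choose $\lambda_0$ with

$$\pi(\lambda_0)=\frac{h\,e^{-t/h}}{eC_3}.$$

On $\Omega$, (B.1) shows that $k_j^+(\widehat\lambda)>s_j$ implies $Y_j\ge\widehat\lambda$. So if $\widehat\lambda\ge\lambda_0$, some class contains at least $h$ vertices with $Y_j\ge\lambda_0$. Applying (4.3) conditionally in each class gives

$$\mathbb P(\Omega\cap\{\widehat\lambda\ge\lambda_0\})\le Le^{-t}.\tag{B.2}$$

**Step 3: a sharper local bound.** We claim that if $j\in J$ is separated, $s_j<d_j$ and $0<\epsilon\le\lambda\le\omega$, then

$$\mathbb P\{j\text{ is }(\lambda,\epsilon)\text{-marginal}\mid\mathcal F_J\}\ge c\,\epsilon\,e^{\epsilon/8}\pi_j(\lambda).\tag{B.3}$$

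Put $z=z_j/\sigma_j$, $\lambda'=\lambda/\sigma_j^2$ and $\epsilon'=\epsilon/\sigma_j^2\ge\epsilon$. If $\lambda'\le1$, then $\epsilon\le1$, and the claim follows from Lemma A.2 with $x=1$.

Let $\lambda'>1$, and put $U=\max_{|T|=1}\|\Pi_Tz\|_2^2$. Consider the event

$$\|z\|_2^2\le2U,\qquad\lambda'-\epsilon'/2\le U\le\lambda'-\epsilon'/4.\tag{B.4}$$

On this event $\|z_j\|_2^2<2\lambda$, so (B.1) applies. Adding one variable to $\mathcal S_j$ gains less than $\lambda$, and adding several gains less than $2\lambda$. Thus $\mathcal S_j$ is the unique minimizing support. The best single addition gains at least $\lambda-\epsilon$, so $j$ is marginal.

The first condition in (B.4) involves only the direction of $z$. Given such a direction, $U$ has the law of $\gamma\chi^2_{d_j}$ for some $\gamma\in[1/2,1]$. On $[1/2,\infty)$, the density of this law is at least $c$ times its tail, because the hazard rate of a chi-square law is continuous, is positive, and tends to $1/2$. Hence (B.4) has conditional probability at least

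$$c\epsilon'\,\mathbb P\{\|z\|_2^2\le2U,\ U\ge\lambda'-\epsilon'/4\mid\mathcal F_J\}.$$

Fix a singleton $T$. Since $\lambda'-\epsilon'/4\ge3/4$, the last event contains the intersection of the independent events

$$\{\|\Pi_Tz\|_2^2\ge\lambda'-\epsilon'/4\}\quad\text{and}\quad\{\|z-\Pi_Tz\|_2^2\le3/4\}.$$

The second has probability at least $c$. The $\chi_1^2$ density $g$ satisfies $g(u-a)\ge e^{a/2}g(u)$ for $u>a\ge0$, so the first has probability at least $e^{\epsilon'/8}\pi_j(\lambda)$. This proves (B.3).

**Step 4: conclusion.** Take $\epsilon=C_4t/h$. On $\Omega\cap\{\epsilon<\widehat\lambda<\lambda_0\}$, (B.3) gives

$$\max_J\mu_J(\widehat\lambda,\epsilon)\ge\frac cL\,\epsilon\,e^{\epsilon/8}\pi(\lambda_0)\ge5t,$$

provided that $C_4\ge8$ is large enough. By Proposition 3.2(ii), (4.2) and (B.2), we have $\Delta\le d_0\epsilon/d\le Ct/(md)$ with the stated probability. □

### B.2 Proof of Theorem 4.3

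Apply Proposition 3.2(iii) with every $s_j$ replaced by zero, and put $h=(K+1)/(2d_0L)$. Some class then contains at least $2h$ vertices with $d_j\ge1$ and $\widehat\lambda\le\|\mathbb X_j\|_2^2$.

Let $\mathcal B_x'$ be the event that at least $h/2$ vertices have $\|\mathbb X_j\|_2^2>x$, or that some class contains at least $h/2$ vertices with $\zeta_j>x$. For a set $I$ of $l=\lceil h/2\rceil$ vertices,

$$\mathbb E\exp\Big(\frac14\sum_{j\in I}\|\mathbb X_j\|_2^2\Big)=\det(\mathbf I_l-\boldsymbol\Sigma_{I,I}/2)^{-n/2}\le2^{nl/2}.$$

So the first part of $\mathcal B_x'$ has probability at most $\{(ed/l)2^{n/2}e^{-x/4}\}^l$. Using (4.3) for the second part, we obtain

$$\mathbb P(\mathcal B_x')\le(L+1)e^{-hx/16}\quad\text{for }x\ge x_0:=C\{n+\log(1/\delta_0)\}.$$

Take $x=\max\{x_0,16t/h\}$. Outside $\mathcal B_x'$, some class $J$ contains more than $h$ vertices with $d_j\ge1$, $\widehat\lambda\le\|\mathbb X_j\|_2^2\le x$ and $\zeta_j\le x$. If $x=16t/h$, the bound $\Delta\le d_0x/d$ already suffices.

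Otherwise $x=x_0$. Since $\sigma_j^2\ge1/\kappa$, these vertices satisfy

$$\widehat\lambda/\sigma_j^2\le\kappa x\quad\text{and}\quad\|\theta_j\|_2/\sigma_j\le\sqrt{\kappa x}+\sqrt x\le\sqrt{4\kappa x}.$$

The vector $\theta_j$ is $\mathcal F_J$-measurable, so Lemma A.2 applies with $4\kappa x$ in place of $x$. It gives $\mu_J(\widehat\lambda,\epsilon)\ge h\epsilon e^{-4\kappa C_2x_0}$ whenever $\epsilon\le\widehat\lambda$. Take $\epsilon=5te^{4\kappa C_2x_0}/h$, and conclude by Proposition 3.2(ii) and (4.2). □

## C Proofs in Section 4.2

For a vertex with two potential neighbors, write $g_k=f_j(0)-f_j(k)$. Its slopes are $g_1$ and $g_2-g_1$ if $g_1\ge g_2/2$. Otherwise both slopes equal $g_2/2$.

### C.1 Proof of Theorem 4.4

We first establish three facts.

**(a) A double slope occurs with constant probability.** Let $\mathcal A_i$ be the event that, in triple $i$:

- vertex 1 has $2\le g_2\le4$ and $g_1\le g_2/3$;
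- vertices 2 and 3 each have $g_1>3$ and $g_2-g_1<1/2$.

Given $\mathbb X_2$ and $\mathbb X_3$, the vector $y_1$ is standard Gaussian in their plane. For vertex 1, we have $g_2=\|y_1\|_2^2$, and $g_1$ is the larger of the squared projections of $y_1$ onto the two columns.

With probability tending to one as $n\to\infty$, the cosine of the angle between the columns is at least $0.4$. A unit vector perpendicular to their bisector then has both squared projections at most $0.3<1/3$. Hence $g_1\le g_2/3$ on an arc of directions of fixed length. The length and direction of $y_1$ are independent. So for large $n$, the first condition has probability at least an absolute constant $p_0>0$, which does not depend on $\eta$.

At vertices 2 and 3, Lemma A.1 gives $g_2-g_1\le\eta^2\zeta_j$. For fixed $\eta$, the law of large numbers gives $g_1\to\infty$ in probability. Choosing $\eta$ small and then $n_0$ large, we get $\mathbb P(\mathcal A_i)\ge p_0/2$.

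**(b) Slopes are not concentrated.** For $\lambda\in[1,2]$ and $0<\epsilon\le1/3$, a given triple has a slope within $\epsilon$ of $\lambda$ with probability at most $C_5\epsilon$.

To see this, fix a vertex $j$ and condition on the other columns. Then $y_j$ is an isotropic planar Gaussian vector with variance at least $3\eta^2/4$. Each slope equals either $\|y_j\|_2^2/2$ or $\langle y_j,u\rangle^2$, where $u$ is one of four fixed unit vectors, parallel or perpendicular to a column. The event therefore places $y_j$ in an annulus of area $4\pi\epsilon$, or places some $\langle y_j,u\rangle$ in a set of length $\mathcal O(\epsilon)$. The relevant densities are bounded uniformly in the mean.

**(c) The budgets are large enough.** Let $N$ be the total number of slopes greater than 2. Vertex 1 has such a slope with probability at least $\mathbb P(\chi_1^2>2)>0.15$. Vertices 2 and 3 have one with probability tending to one. For $n_0$ large, each triple thus contributes at least $2.1$ to $\mathbb EN$. Hoeffding's inequality gives $\mathbb P(N<s+M/20)\le e^{-c_1M}$.

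Now put $\epsilon=t/M$, and take $c$ small enough that $\epsilon\le\min\{1/3,1/(2C_5)\}$. On $\mathcal A_i$, let $\lambda_i\in[1,2]$ be the double slope of vertex 1. Call triple $i$ *isolated* if $\mathcal A_i$ holds and no other triple has a slope within $\epsilon$ of $\lambda_i$. By (a), (b) and independence, this has probability at least

$$\frac{p_0}2(1-C_5\epsilon)^{M-1}\ge\frac{p_0}2e^{-2C_5t}.$$

For an isolated triple, let $K_i$ be one plus the number of slopes greater than $\lambda_i$. Different isolated triples give different budgets, and $N<K_i<6M$. At budget $K_i$, we have $\widehat\lambda=\lambda_i$. We bound (2.2) from below for every feasible choice of cardinalities.

- Suppose that a vertex other than vertex 1 of triple $i$ leaves its Lagrangian minimizer. All its slopes are at distance at least $\epsilon$ from $\lambda_i$, so its reduced cost is at least $\epsilon$.
- If vertex 1 of triple $i$ takes one coefficient, its reduced cost is $\lambda_i-g_1\ge1/3$.
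- Otherwise, feasibility forces that vertex to take no coefficient. One unit of budget is then unused, which costs $\lambda_i\ge1$.

Thus $d\{P(K_i)-D(K_i)\}\ge\epsilon$, which is a gap of at least $t/(ndM)$ in the original units. By (c), the expected number of such budgets in $[s+M/20,6M)$ is at least

$$M\Big(\frac{p_0}2e^{-2C_5t}-e^{-c_1M}\Big).$$

For $1\le t\le cM$ with $c$ small, this is at least $Me^{-Ct}$. □

At the budgets $K_i$, the point produced by Steps 1 and 2 of Algorithm 1 lies at least $1/(nd)$ above $D(K_i)$ in the original units. So Step 3 is needed in Theorem 4.1.

### C.2 Proof of Theorem 4.5

We use the original losses, with the factor $1/n$. At every vertex, the population gains are $g_1=1/9$ and $g_2=1/3$. The sample gains are functions of the sample covariance matrix of the triple, and are continuous at its population value. By Bernstein's inequality and a union bound, they are all within $1/300$ of these values with probability at least $1-Cde^{-cn}\ge1-1/d$.

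On this event, every slope equals the value $g_2/2$ of its vertex, so $\widehat\lambda\ge1/6-1/600$. Since $\mathcal Q_j(\widehat\lambda)\le f_j(0)$,

$$\rho_j(1)\ge\widehat\lambda-g_1\ge\frac1{18}-\frac1{200}>\frac1{20}.$$

If $K$ is odd, every feasible choice either has some $k_j=1$ or leaves a unit of budget unused. In both cases, (2.2) is at least $1/20$. □

## D Proofs in Section 4.3

**Proof of Corollary 4.6.** Let $I=\{j:\widehat{\boldsymbol\beta}_j\ne\boldsymbol\beta_j^*\}$, so that $|I|\le l:=\min\{2K,d\}$. Let $Z$ be the sum of the $l$ largest $\zeta_j$. Proposition 3.2 and Lemma A.1 give $d\Delta\le d_0\max_j\zeta_j\le d_0Z$. Since $\{\boldsymbol\beta_j^*\}$ is feasible,

$$\sum_{j\in I}\|y_j-\mathbb X_{\mathcal N_j}\widehat{\boldsymbol\beta}_j\|_2^2\le\sum_{j\in I}\|z_j\|_2^2+d\Delta\le(1+d_0)Z.$$

It follows that $\sum_j\|\mathbb X_{\mathcal N_j}(\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j^*)\|_2^2\le(4+2d_0)Z$. By Jensen's inequality,

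$$\exp\Big(\frac{\mathbb EZ}{4l}\Big)\le\frac1l\sum_j\mathbb Ee^{\zeta_j/4}\le\frac{2^{d_0/2}d}l.$$

Hence $\mathbb EZ\le CK\log(edd_0/K)$. Returning to the original units proves the claim. □

**Proof of Corollary 4.7.** Let $p$ and $\widehat p$ be the true and empirical laws of $(X_j,\boldsymbol X_{\mathcal N_j})$. The empirical conditional law maximizes the conditional likelihood over all conditional laws. With the chain rule for relative entropy, this gives

$$W_j:=\mathcal L_j(\boldsymbol\beta_j^*)-\min\mathcal L_j\le\mathrm{KL}(\widehat p\,\|\,p)\le\sum_x\frac{\{\widehat p(x)-p(x)\}^2}{p(x)}.$$

The right side has mean $(2^{d_j+1}-1)/n$. Proposition 3.2(iii) gives $\widehat\lambda(K-s+1)/d_0\le\sum_jW_j$, and part (i) gives $\Delta\le d_0\widehat\lambda/d$. Taking expectations proves the claim. □

## References

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1** 225–245.

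Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. Ser. B* **36** 192–236.

Bi, Y. and Tang, A. (2020). Duality gap estimation via a refined Shapley–Folkman lemma. *SIAM J. Optim.* **30** 1094–1118.

Borst, S., Dadush, D. and Mikulincer, D. (2023). Integrality gaps for random integer programs via discrepancy. *arXiv:2203.11863*.

Dey, S. S. and Xu, J. (2026). Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective. *arXiv:2601.19003*.

Dyer, M. E. and Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* **14** 162–176.

Fang, E. X., Liu, H. and Wang, M. (2019). Blessing of massive scale: spatial graphical model estimation with a total cardinality constraint approach. *Math. Program.* **176** 175–205. Preprint: Optimization Online, November 2015.

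Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

Kellerer, H., Pferschy, U. and Pisinger, D. (2004). *Knapsack Problems*. Springer.

Kerdreux, T., Colin, I. and d'Aspremont, A. (2023). Stable bounds on the duality gap of separable nonconvex optimization problems. *Math. Oper. Res.* **48** 1044–1065.

Lueker, G. S. (1982). On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, vol. 1. Birkhäuser, 489–504.

Pawlewicz, J. (2026). Multiple-choice knapsack with small items. *arXiv:2611.15780*.

Udell, M. and Boyd, S. (2016). Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* **64** 355–378.
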